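\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline F}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{High Variability Limits for GI/GI/n Queues:\\ An Explicit Delay Formula and Its Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-come-first-serve GI/GI/n queue when its load is spread over many time scales. Examples are hyper-exponential service with many separated phases, none carrying much of the load, and Pareto service with index close to one. For each inter-arrival law of finite variance, we prove that the probability of waiting converges to an explicit function of the number of servers and the offered load alone. The additive error vanishes uniformly over all numbers of servers and all stable loads. In the Halfin--Whitt regime the limit is $2(1-\Phi(\beta))$, which is up to twice the Erlang C value. We also obtain the waiting time distribution, apart from its far tail in very heavy traffic, and derive staffing rules. For Poisson arrivals and offered load at most two, the formula is the exact worst case over all service distributions.
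\end{abstract}

\section{Introduction}

Job sizes in computing systems range over many orders of magnitude. Measured process lifetimes have Pareto tails with index near one \cite{HD}, and extreme variability is also reported for data centers \cite{Borg}. An operator who must decide how many machines to keep awake needs the probability that a job waits in such a system. Zheng, Shroff and Sinha \cite{ZSS} posed this question for general arrivals and hyper-exponential service. They asked for an answer that can be used without solving a stochastic differential equation, and they proposed upper and lower bounds on the spare capacity by separating the $k$ phases. When the phases carry equal loads, their lower coefficient tends to zero and their upper coefficient to infinity as $k$ grows. The most variable workloads are therefore left without an answer.

Explicit formulas for the probability of waiting are rare. In the Halfin--Whitt regime they are known for exponential service \cite{HW}, exponential service with an atom at zero \cite{W05}, and deterministic service \cite{JMM}; see the account in \cite{G}. The GI/H/n queue has a matrix Wiener--Hopf solution whose size grows with $n$ and $k$ \cite{dS}. For more general service, the many-server limits are described implicitly \cite{PR,Reed,GM,AR}. There are also bounds that depend on moments or other features of the service law \cite{GG,G,GL1,GL2,Hong}, heuristic approximations \cite{W04,PMPP}, and tail estimates for heavy-tailed service at fixed $n$ \cite{W00,FK}. Two moments of the service time do not determine even the approximate mean wait \cite{GHDZ}.

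\emph{We show that the queue becomes explicitly solvable again when no single time scale carries a noticeable share of the load.} This result departs from earlier work in three ways. First, it is a limit in the service distribution, and it is uniform in the number of servers and the load. Second, the limit does not depend on the arrival law, and no service moment beyond the mean is needed. Third, the limit is not Erlang's formula. It is the absorption probability of a one-dimensional martingale whose clock runs through the scales of job size.

Our contributions are as follows.
\begin{itemize}
\item We find the limiting probability of waiting for every $n$ and every stable load. We find the waiting time distribution under one further restriction, which excludes the far tail in very heavy traffic (Theorem~\ref{main}).
\item We deduce asymptotically exact square-root staffing rules for these workloads (Corollary~\ref{staff}).
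\item For Poisson arrivals, we prove that the formula is the supremum over \emph{all} service distributions when the offered load is at most two. In the Halfin--Whitt regime it is within a factor $e/2$ of that supremum (Proposition~\ref{worst}). We have not been able to prove that it equals the supremum in general.
\end{itemize}

Three ideas that we use come from earlier work. The picture in which long jobs remove servers while short jobs act as a fluid underlies \cite{W00,FK,GHDZ}. The thinning formula in \cite[Lemma 2]{ZSS} shows that a rare type of job sees almost the variability of a Poisson stream. Comparisons with permanently busy servers through the renewal function appear in \cite{Reed,GG}. The new step is to combine a one-sided comparison at every scale with conservation of work, which forces the comparison to be exact.

Section~\ref{model} gives the model and the main theorem. Sections~\ref{fixed} and~\ref{many} prove it for a fixed and for a growing number of servers. Section~\ref{cloud} applies it to cloud design, Section~\ref{num} gives numerical values, and Section~\ref{end} concludes.

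\section{System Model and the Limit Formula}\label{model}

\subsection{System Model and Preliminaries}

We choose the unit of time so that the arrival rate is one. The arrival times $\dots<T_0\le0<T_1<\dots$ form a simple, stationary and ergodic point process $A$, which is \emph{fixed throughout}. We assume that
\begin{equation}\label{var}
\Var A(0,t]\le\kappa t\qquad(t>0)
\end{equation}
for some $\kappa<\infty$. This covers every renewal process with positive inter-arrival times and finite coefficient of variation $c$. Indeed, if $H$ is its renewal function, including the renewal at zero, then $\Var A(0,t]=\int_0^t(2H(v)-2v-1)\,dv$. Lorden's inequality $H(v)\le v+1+c^2$ \cite{Lorden} gives $\kappa=1+2c^2$.

The service times $S_j>0$ are i.i.d.\ and independent of $A$, with distribution $F$ and tail $\Fb$. Their mean $a$ is the offered load. There are $n>a$ servers, the buffer is unlimited, and service is first-come-first-serve (FCFS). We use the stationary queue obtained by starting empty in the remote past \cite{Loynes,BB}. Job $j$ starts service at a time $\tau_j$, which is a function of $A$ and $(S_i)_{i<j}$.

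Let $W$ be the waiting time of a typical job. At time $s$, let $B(s)$ be the number of busy servers, $I(s)=n-B(s)$ the number of idle servers, and $L(s)$ the number of waiting jobs. The virtual waiting time $V(s)$ is the time from $s$ until fewer than $n$ of the jobs that arrived by $s$ remain. Those jobs all start by $s+V(s)$, and later jobs start no earlier. We omit the argument when $s=0$. Campbell's formula \cite{BB} gives
\begin{equation}\label{campbell}
E\sum_j g(\tau_j,S_j)=\int_{\mathbb R} Eg(s,S)\,ds\quad(g\ge0),
\qquad\text{and hence}\qquad EI=n-a .
\end{equation}
We write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density, distribution function and tail.

\subsection{The High Variability Regime}

Define
\[
r(t)=E\min(S,t)=\int_0^t\Fb(v)\,dv,\qquad \eps=\eps(F)=\sup_{t>0}\frac{t\Fb(t)}{a}.
\]
The function $r$ rises from $0$ to $a$, and $\eps$ is the largest slope of $r/a$ against $\log t$. It lies in $(0,1]$ and does not depend on the unit of time. The \emph{high variability regime} is $\eps\to0$. It includes the following families.
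\begin{itemize}
\item \emph{Hyper-exponential.} Let $\Fb(t)=\sum_{i\le k}P_ie^{-\mu_it}$, with load shares $w_i=P_i/(a\mu_i)$. Then $t\Fb(t)/a=\sum_iw_i\mu_ite^{-\mu_it}$. If $\mu_{i+1}\ge2\mu_i$, comparison with an integral gives $\eps\le2\max_iw_i$. Since always $\eps\ge1/(ek)$, the number of phases must grow.
\item \emph{Pareto} with index $1+\theta$, for which $\eps\le\theta$.
\item \emph{Lognormal} with shape parameter $\sigma$, for which $\eps\le1/(\sigma\sqrt{2\pi})$.
\end{itemize}
Integrating $\Fb(t)\le\min(1,\eps a/t)$ gives, for $0<t'<t$,
\begin{gather}
r(t)-r(t')\le\eps a\log(t/t'),\qquad r(t)\le2\sqrt{\eps at},\label{slow}\\
E\min(S,t)^2\le2\eps at,\qquad E\sqrt S\le2\sqrt{\eps a},\qquad \int_0^\infty\Fb(v)^2dv\le2\eps a.\label{mom}
\end{gather}
All limits below are along sequences of systems with $\eps\to0$. We suppress the index of the sequence.

\subsection{The Limit Formula}

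Let $(X_s)_{s\ge0}$ be the following Markov process on $[0,\infty)$. While positive, it increases at unit speed. At a level $y\ge1$ it jumps to $y-1$ at rate $1$. At a level $0<y<1$ it jumps to $0$ at rate $1/y$. The state $0$ is absorbing. This process is a martingale. Put
\[
\Psi(y,s)=P\{X_s=0\mid X_0=y\},\qquad D_n(a)=\Psi(n-a,a).
\]
From $y\le1$ the process reaches $1$ with probability $y$. Conditioning on the first jump therefore gives $D_1(a)=a$ and, for $n\ge2$,
\begin{equation}\label{rec}
D_n(a)=
\begin{cases}
\displaystyle\int_0^ae^{-(a-s)}D_{n-1}(s)\,ds,&0\le a\le n-1,\\[2ex]
1-(n-a)\bigl(1-D_n(n-1)\bigr),&n-1< a\le n.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Fix an arrival process as above and $\eta\in(0,3/4]$. There is a function $\omega$, with $\omega(\eps)\to0$ as $\eps\to0$, such that for every $n\ge1$ and every service distribution with mean $a<n$,
\begin{equation}\label{delay}
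\bigl|P\{W>0\}-D_n(a)\bigr|\le\omega(\eps).
\end{equation}
More generally, put $s_x=E(S-x\sqrt n)^+$. For every $x\ge0$ with $(n-a)^2+s_x\ge\eta n$,
\begin{equation}\label{tail}
\bigl|P\{W>x\}-\Psi(n-a,s_x)\bigr|\le\omega(\eps).
\end{equation}
\end{theorem}

Eq.~(\ref{delay}) is the case $x=0$ of Eq.~(\ref{tail}), because $(n-a)^2+a\ge n-1/4$. With arrival rate $\lambda$, read $a=\lambda ES$ and $s_x=\lambda E(S-x\sqrt n)^+$.

Here is the idea behind the formula. On time scale $t$, much shorter jobs act as a fluid that occupies $r(t)$ servers, and much longer jobs are frozen. As $t$ decreases, fluid is exchanged for a Poisson number of frozen jobs. The spare capacity thus moves as a compensated Poisson process in the clock $a-r(t)$. If it runs out at some scale, the resulting queue leaves no idleness at finer scales. Conservation of work makes the spare capacity a martingale, which dictates the rate $1/y$.

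\begin{lemma}\label{psi}
$\Psi$ is continuous except at $(0,0)$. Suppose $n\to\infty$, $y/\sqrt n\to\beta\in[0,\infty]$ and $s/n\to u\in[0,1]$, with $(\beta,u)\ne(0,0)$. Then $\Psi(y,s)\to2\Pb(\beta/\sqrt u)$.
\end{lemma}

\begin{proof}
For $y>0$ the absorption time has no atoms. Considering the event of no jump in time $\delta$ gives $|\Psi(y,s+\delta)-\Psi(y+\delta,s)|\le\delta/\min(y,1)$. These two facts give continuity where $y>0$. For $y<1$ we have $1-\Psi(y,s)\le y/\min(y+s,1)$, which gives continuity at $(0,s)$ for $s>0$.

Until it first falls below $1$, the process $X_s$ equals $y+s-\Pi(s)$ for a unit Poisson process $\Pi$. By Donsker's theorem, this first time divided by $n$ converges in law to the time at which Brownian motion started at $\beta$ hits zero. Afterwards the nonnegative martingale $X$ exceeds a level $M$ with probability at most $1/M$. From $(0,M]$ it is absorbed within one time unit with probability bounded below. The additional time to absorption is therefore tight. The reflection principle completes the proof.
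\end{proof}

\subsection{Two Comparison Lemmas}

For $t\ge0$, let
\[
N_t=\#\{j:T_j\le-t,\ T_j+S_j>0\}
\]
count the jobs of age at least $t$ in the infinite-server queue. They are all present in the $n$-server queue too. Let $\mathcal G_t$ be generated by $A$ and the service times of the jobs with $T_j\le-t$. Set $N_\infty=0$ and $\mathcal G_\infty=\sigma(A)$. The first lemma explains why the arrival law disappears.

\begin{lemma}\label{thin}
We have $EN_t=a-r(t)$, $\Var E[N_t\mid A]\le4\kappa\eps a$ and $\Var N_t\le(1+4\kappa)a$. Now let $0\le t'<t\le\infty$, $\Delta=r(t)-r(t')$ and $\eps\to0$.
\begin{enumerate}
\item[(a)] If $a$ is bounded and $\Delta\to\delta$, the conditional law of $N_{t'}-N_t$ given $\mathcal G_t$ converges in probability to the Poisson law with mean $\delta$.
\item[(b)] If $a\to\infty$ and $\Delta/a\to\delta$, the conditional law of $(N_{t'}-N_t-\Delta)/\sqrt a$ given $\mathcal G_t$ converges in probability to the centered normal law with variance $\delta$.
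\end{enumerate}
\end{lemma}

\begin{proof}
We have $E[N_t\mid A]=\int_{(t,\infty)}A(-v,-t]\,F(dv)$. By Minkowski's inequality and Eqs.~(\ref{var}) and~(\ref{mom}), its standard deviation is at most $\sqrt\kappa\,E\sqrt S\le2\sqrt{\kappa\eps a}$. Given $A$, the count $N_t$ is a sum of independent Bernoulli variables with parameters $p_j=\Fb(-T_j)$, so $E\Var(N_t\mid A)\le a$.

Given $\mathcal G_t$, the difference $N_{t'}-N_t$ is also such a sum. It has $\sum p_j=\Delta+O_P(\sqrt{\eps a})$ and $E\sum p_j^2\le2\eps a$. Its total variation distance from the Poisson law of the same mean is at most $\sum p_j^2$ \cite{LeCam}, which proves (a). Part (b) is the Lindeberg central limit theorem.
\end{proof}

The second lemma passes from time averages to job averages.

\begin{lemma}\label{palm}
For $h>0$,
\begin{equation}\label{p0}
P\{W>0\}\le P\{\text{some job arriving in $(0,h]$ waits}\}+\sqrt{\kappa/h}.
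\end{equation}
As $x\to\infty$, uniformly in $n$ and $F$,
\begin{align}
P\{V>3x/2\}-o(1)&\le P\{W>x\}\le P\{V>x/2\}+o(1),\label{pV}\\
P\{L\ge2x\}-o(1)&\le P\{W>x\}\le P\{L\ge x/4\}+o(1).\label{pL}
\end{align}
\end{lemma}

\begin{proof}
The mean number of jobs that arrive in an interval of length $h$ and wait more than $x$ is $hP\{W>x\}$. Also $E|A(0,h]/h-1|\le\sqrt{\kappa/h}$. This gives Eq.~(\ref{p0}). Jobs arriving in $(0,h]$ wait at least $V-h$, and jobs arriving in $(-h,0]$ wait at most $V+h$. Taking $h=x/2$ gives Eq.~(\ref{pV}). Finally, $V(-y)>y$ implies $L\ge A(-y,0]$, while $V(-y)\le y$ implies $L\le A(-y,0]$. Since $A(-y,0]/y\to1$ in probability, Eq.~(\ref{pL}) follows.
\end{proof}

\section{Limit Analysis for a Fixed Number of Servers}\label{fixed}

\begin{proposition}\label{pfixed}
Let $n$ be fixed, $\eps\to0$ and $a\to a_*\in[0,n]$. Then $I$ converges in law to $X_{a_*}$, where $X_0=n-a_*$. If also $r(x)\to z$ and $(a_*,z)\ne(n,n)$, then
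\[
P\{W>x\}\to\Psi(n-a_*,a_*-z).
\]
\end{proposition}

To prove Proposition~\ref{pfixed}, we follow the number of servers that are not occupied by jobs of age at least $t$:
\[
J_t(s)=\bigl(n-\#\{j:T_j\le s-t,\ \tau_j+S_j>s\}\bigr)^+,\qquad J_t=J_t(0).
\]
The variable $J_t$ is $\mathcal G_t$-measurable and nondecreasing in $t$, and $J_0=I$. Moreover,
\begin{equation}\label{J}
\{J_t(s)=0\}=\{V(s-t)>t\},\qquad J_{t'}\le\bigl(J_t-(N_{t'}-N_t)\bigr)^+\quad(t'<t).
\end{equation}

Suppose $a_*>0$. For $0\le z<a_*$, define $t(z)$ by $r(t(z))=z$. By Helly's theorem we may pass to a subsequence along which the monotone functions $z\mapsto P\{J_{t(z)}\ge j\}$ converge pointwise. Write $q_j(z)=\lim P\{J_{t(z)}=j\}$. Call $z\in(0,a_*)$ \emph{regular} if it is not an integer and every $q_j$ is continuous there. All but countably many points are regular.

Let $z$ be regular. By monotonicity,
\begin{equation}\label{stable}
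P\{J_{t_1}\ne J_{t_2}\}\to0\qquad\text{whenever } r(t_1)\to z\text{ and }r(t_2)\to z.
\end{equation}
Take $t=t(z)$ and $0\le s\le t$. The integer $J_{t+s}(s)$ is at least as large as both $J_t(0)$ and $J_t(s)$. Its mean is at most $EJ_{2t}$, which is $EJ_t+o(1)$ by Eqs.~(\ref{slow}) and~(\ref{stable}). Hence
\begin{equation}\label{shift}
\sup_{0\le s\le t}P\{J_t(s)\ne J_t\}\to0 .
\end{equation}
This slow variation lets us apply conservation of work conditionally.

\begin{lemma}\label{work}
Let $z'\le z$ be regular, $t=t(z)$ and $t'=t(z')$. Let $\mathcal E=\{J_t=j,\ J_{t'}=j'\}$ with $j'\ge1$. Then
\[
E[I;\mathcal E]=(j'-z')P(\mathcal E)+o(1).
\]
\end{lemma}

\begin{proof}
Put $h=\eps t'$ and $\ell=\eps^2t'$. By Eq.~(\ref{slow}), $r(\ell)\to z'$ and $\ell\to\infty$. Call a job \emph{short} if its service time is at most $\ell$, and \emph{long} otherwise. By Eqs.~(\ref{J}) and~(\ref{stable}), $P\{\ell<V\le t'\}\to0$.

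On $\mathcal E$, exactly $n-j'$ jobs that arrived by $-t'$ are present at time $0$, and they are all in service. If one of them is short, it started after $-\ell$. Then $\ell\le t'-\ell<V(-t')\le t'$, an event of vanishing probability. By Eq.~(\ref{campbell}), the mean number of long jobs in service that started after $-t'$ is
\[
E[\min(S,t');S>\ell]=r(t')-r(\ell)+\ell\Fb(\ell)\to0.
\]
Thus on $\mathcal E$, outside an event of vanishing probability, exactly $n-j'$ long jobs are in service.

Let $C(s)\le n$ be the number of short jobs in service. It remains to show that $E[C(0);\mathcal E]=z'P(\mathcal E)+o(1)$. Stationarity and Eq.~(\ref{shift}) give
\[
E[C(0);\mathcal E]=E\Bigl[\frac1h\int_0^hC(s)\,ds;\mathcal E\Bigr]+o(1).
\]
The integral equals $Y+Z(0)-Z(h)$, where $Y$ is the short work arriving in $(0,h]$ and $Z(s)$ is the unfinished short work. The mean of $Y/h$ is $r(\ell)-\ell\Fb(\ell)\to z'$. Its variance is at most $(a\ell+\kappa a^2)/h\to0$.

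The definition of $V$ gives $Z(s)\le n(V(s)+\ell)$. For $s\in\{0,h\}$, Eqs.~(\ref{stable}) and~(\ref{shift}) show that $J_\ell(s+\ell)=J_{t'}$ with probability tending to one. On $\mathcal E$ this equality implies $V(s)\le\ell$, so that $Z(s)/h\le2n\eps$. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pfixed}]
Since $\Fb(v)\le\eps n/v$, service times tend to zero in probability. For fixed $h$, with probability tending to one, every job arriving in $(0,h]$ is shorter than the gap to the next arrival. If also $I>0$, none of these jobs waits. Eq.~(\ref{p0}) therefore gives
\begin{equation}\label{WI}
P\{W>0\}\le P\{I=0\}+o(1).
\end{equation}
If $a_*=0$, then $EB\to0$ and the proposition follows. Assume $a_*>0$. It is enough to identify the limits along the subsequence chosen above.

\smallskip\noindent\textbf{The martingale property.}
Since $I\ge0$, Lemma~\ref{work} with $z'=z$ shows that $q_j(z)=0$ for $1\le j<z$ at every regular $z$.

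Now let $z'<z$, where $z$ is regular and $z'$ is regular or zero. Put $\delta=z-z'$, $t=t(z)$ and $t'=t(z')$. Let $(J,J',\xi)$ be a subsequential limit in law of $(J_t,J_{t'},N_{t'}-N_t)$. By Lemma~\ref{thin}(a) and Eq.~(\ref{J}), $\xi$ is Poisson with mean $\delta$, it is independent of $J$, and $J'\le(J-\xi)^+$.

Set $R=(J-z)^+$ and $R'=(J'-z')^+$. Recall that $I=0$ when $J_{t'}=0$. By Lemma~\ref{work}, both $E[R;J=j]$ and $E[R';J=j]$ equal $\lim E[I;J_t=j]$. (For $z'=0$ the second equality holds because $J_0=I$.) Hence
\begin{equation}\label{mart}
E[R'\mid J]=R,\qquad ER=n-a_* .
\end{equation}
Since $R'-R\le\delta$, it follows that $E|R'-R|\le2\delta$. The law $\pi_z$ of $R$ thus extends to a weakly continuous function of $z\in[0,a_*]$, and $\pi_0$ is the limit law of $I$. Since $R\le n-z$ has mean $n-a_*$, the law $\pi_{a_*}$ is the point mass at $n-a_*$.

\smallskip\noindent\textbf{The jump rates.}
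Let $z'<z$ be regular points in a compact subset of $(k-1,k)$, where $k$ is an integer. Then $J$ and $J'$ take values in $\{0,k,\dots,n\}$. Given $J=k$, Eq.~(\ref{mart}) says that $J'=k$ with probability $(k-z)/(k-z')$, and $J'=0$ otherwise.

Given $J=j>k$, we have $E(j-\xi-z')^+=j-z+O(\delta^2)$. The nonnegative variable $(j-\xi-z')^+-R'$ therefore has conditional mean $O(\delta^2)$. It is either zero or at least $k-z'$. Hence $J'=j-\xi$ with conditional probability $1-O(\delta^2)$.

It follows that, at the regular points of $(k-1,k)$, the $q_j$ agree with a solution of
\begin{equation}\label{ode}
-\frac{dq_j}{dz}=q_{j+1}-q_j\quad(k<j\le n),\qquad -\frac{dq_k}{dz}=q_{k+1}-\frac{q_k}{k-z},
\end{equation}
where $q_{n+1}=0$. These are the forward equations for $P\{X_{a_*-z}=j-z\}$.

The law $\pi_z$ at the right endpoint $z=\min(k,a_*)$ determines the solution. The singularity at $z=k$ causes no ambiguity, because the last equation reads $\frac{d}{dz}[(k-z)q_k]=-(k-z)q_{k+1}$, and $(k-z)q_k\to0$ as $z\uparrow k$. Moving down from $a_*$ one interval at a time, we find that $\pi_z$ is the law of $X_{a_*-z}$ for all $z$. At $z=0$ this is the claim about $I$.

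\smallskip\noindent\textbf{Waiting times.}
Suppose $r(x)\to z$ with $z$ regular. By Eq.~(\ref{slow}), $x\to\infty$ and both $r(x/2)$ and $r(3x/2)$ tend to $z$. Eqs.~(\ref{pV}), (\ref{J}) and~(\ref{stable}) give
\[
P\{W>x\}\to q_0(z)=\Psi(n-a_*,a_*-z).
\]
Monotonicity in $x$ and Lemma~\ref{psi} extend this to every $z\in(0,a_*)$. At $z=0$ the missing upper bound is Eq.~(\ref{WI}). At $z=a_*<n$ the claimed limit is zero, so no lower bound is needed.
\end{proof}

\section{Limit Analysis for Many Servers}\label{many}

In this section $b$ is a standard Brownian motion started at $\beta$, and $\zeta=\inf\{u:b(u)<0\}$. No relation is assumed between the rates at which $n\to\infty$ and $\eps\to0$.

\begin{proposition}\label{pmany}
Let $n\to\infty$, $\eps\to0$, $(n-a)/\sqrt n\to\beta\in[0,\infty]$ and $s_x/n\to u$, with $(\beta,u)\ne(0,0)$. Then
\[
P\{W>x\}\to2\Pb(\beta/\sqrt u).
\]
In particular $P\{W>0\}\to2\Pb(\beta)$. If $\beta<\infty$, then $I/\sqrt n$ converges in law to $b(\min(1,\zeta))$, whose density on $(0,\infty)$ is $\phi(y-\beta)-\phi(y+\beta)$.
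\end{proposition}

Assume for now that $\beta<\infty$, so that $a/n\to1$. For $0<u\le1$, define $t_u$ by $r(t_u)=(1-u)a$, and let
\[
K(u)=\frac{n-r(t_u)-N_{t_u}}{\sqrt n}.
\]
This is the normalized spare capacity at scale $t_u$. By Lemma~\ref{thin}(b), the finite-dimensional laws of $K$ converge to those of $b$. The increments after $u$ are asymptotically independent of $\mathcal G_{t_u}$.

Let $U=\sum_{i\ge0}F^{*i}$ be the renewal measure of the service times, and write $U(t)=U([0,t])$. An interval of length $v$ has $U$-measure at most $U(v)$. We use the standard relations
\begin{equation}\label{ren}
\int_{[0,t]}\Fb(t-v)\,U(dv)=1,\qquad \int_{[0,t]}r(t-v)\,U(dv)=t,\qquad \frac t{r(t)}\le U(t)\le\frac{2t}{r(t)}.
\end{equation}
The first is the renewal equation and the second is its integral. The third follows from Wald's identity for the steps $\min(S,t)$; see \cite{Erickson}.

The next lemma says that negative spare capacity creates a long queue, and that a much longer queue persists.

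\begin{lemma}\label{key}
Fix $u\in(0,1)$, and put $t=t_u$ and $\sigma_u=\sqrt n\,U(t)$. Let $\Theta$ be the first epoch after $t$ of a renewal process with steps $F$, independent of the queue. Let $E_\Theta$ average over $\Theta$ only. Then
\[
\text{\rm(a)}\quad L\ge-\sigma_uK(u)-o_P(\sigma_u),\qquad\qquad
\text{\rm(b)}\quad L\ge E_\Theta L(-\Theta)-O_P(\sigma_u).
\]
\end{lemma}

\begin{proof}
Integrals against $U$ are over $[0,t]$. Define
\[
g(\tau,S)=U\bigl(\{v\in[0,t]:\tau\le-v<\tau+S\}\bigr),\qquad \gamma(\tau)=Eg(\tau,S).
\]
Summing $g(\tau_j,S_j)$ over a set of jobs gives the $U$-integral of the number of them in service at time $-v$. For $\tau>0$ we have $\gamma(\tau)=0$. For $\tau\le0$, a decomposition at the last renewal gives $\gamma(\tau)=P\{\Theta>-\tau\}$. In particular $\gamma=1$ on $[-t,0]$.

The variables $d_j=g(\tau_j,S_j)-\gamma(\tau_j)$ are martingale differences for the filtration generated by $A$ and $(S_i)_{i\le j}$. By Eq.~(\ref{campbell}),
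\begin{equation}\label{alld}
E\Bigl(\sum_jd_j\Bigr)^2\le\int_{\mathbb R}Eg(\tau,S)^2d\tau\le U(t)\int_{\mathbb R}\gamma(\tau)\,d\tau=aU(t)^2\le\sigma_u^2 .
\end{equation}

\noindent\textbf{Part (b).}
The number of service starts in $(-\Theta,0]$ is $A(-\Theta,0]+L(-\Theta)-L$. Its average over $\Theta$ is $\sum_j\gamma(\tau_j)$. We obtain the exact identity
\[
L=E_\Theta L(-\Theta)+E_\Theta A(-\Theta,0]-\int B(-v)\,U(dv)+\sum_jd_j .
\]
The second term on the right has mean $E\Theta=aU(t)$. Its standard deviation is at most $\sqrt\kappa\,E\sqrt\Theta\le\sqrt{\kappa aU(t)}\le\sqrt\kappa\,\sigma_u$. The integral is at most $nU(t)=aU(t)+O(\sigma_u)$. Together with Eq.~(\ref{alld}), this proves (b).

\smallskip\noindent\textbf{Part (a).}
Call job $j$ \emph{new} if $T_j>-t$. Let $M(v)=\#\{j:T_j\le-t,\ T_j+S_j>-v\}$. It has the law of $N_{t-v}$, and $M(0)=N_t$. Under FCFS, at most $(n-M(v))^+$ new jobs are in service at time $-v$. At least $A(-t,0]-L$ new jobs have started by time $0$. Summing over the new jobs gives
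\begin{equation}\label{low}
L\ge A(-t,0]-\int(n-M(v))^+\,U(dv)+\sum_{j\text{ new}}d_j .
\end{equation}
We estimate the three terms. By Eq.~(\ref{slow}), $r(t)-r(\eps t)=o(n)$, so eventually $r(\eps t)\ge r(t)/2$. Also $U(t)\ge t/r(t)\ge(1-u)/(4\eps)\to\infty$.

First, $t\le aU(t)=o(\sigma_u^2)$. By Eq.~(\ref{var}), $A(-t,0]=t+o_P(\sigma_u)$.

Second, for $\tau\in[-t,0]$ we have $g(\tau,S)\le U(\min(S,t))\le2m(\min(S,t))$, where $m(v)=v/r(v)$. The function $m$ is continuous and nondecreasing, $m(0+)=1$, and $\Fb(v)\le1/m(v)$. Thus $P\{m(S)>y\}\le1/y$, and so $E[m(S)^2;S\le\eps t]\le2m(\eps t)$. Using Eqs.~(\ref{campbell}) and~(\ref{mom}),
\[
E\Bigl(\sum_{j\text{ new}}d_j\Bigr)^2\le4t\Bigl(2m(\eps t)+\frac{E\min(S,t)^2}{r(\eps t)^2}\Bigr)
\le48\,\eps a\,\frac{t^2}{r(t)^2}\le48\,\eps\sigma_u^2 .
\]

Third, consider
\begin{align*}
e(v)&=(n-M(v))^+-r(t-v)-\sqrt nK(u)\\
&=(M(v)-n)^+-\bigl[M(v)-M(0)-r(t)+r(t-v)\bigr].
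\end{align*}
The bracket is centered. Given $A$, the difference $M(v)-M(0)$ is a sum of independent Bernoulli variables. By Lemma~\ref{thin}, the variance of the bracket is therefore at most $r(t)-r(t-v)+16\kappa\eps a$. Since $n-EM(v)\ge r(t-v)$, we also have
\[
E(M(v)-n)^+\le\min\Bigl\{\sqrt{\Var M(v)},\ \frac{\Var M(v)}{r(t-v)}\Bigr\}.
\]
Hence $E|e(v)|=O(\sqrt n)$ uniformly on $[0,t]$, and $E|e(v)|=o(\sqrt n)$ uniformly on $[0,t-\eps t]$. The rest of $[0,t]$ has $U$-measure at most $U(\eps t)\le4\eps U(t)$. By the second relation in Eq.~(\ref{ren}),
\[
\int(n-M(v))^+\,U(dv)=t+\sigma_uK(u)+o_P(\sigma_u).
\]
Substituting the three estimates into Eq.~(\ref{low}) proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pmany}]
We always have $I\le(n-N_0)^+$. By Eq.~(\ref{campbell}), the difference between the two sides has mean $E(N_0-n)^+=O(\sqrt n)$. If $\beta=\infty$, it follows that $I/(n-a)\to1$ in probability. No job arriving in $(0,h]$ waits when $I\ge A(0,h]$, so Eq.~(\ref{p0}) gives $P\{W>0\}\to0$. From now on, let $\beta<\infty$.

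\smallskip\noindent\textbf{Idle servers.}
Take a subsequence along which $I/\sqrt n$, $\one\{I=0\}$ and the values of $K$ at the rationals converge jointly in law. Call the limits $Y$, $\chi$ and $b$, and extend $b$ by continuity. Then $Y\le b(1)^+$ and $\chi Y=0$.

If $L>0$ then $I=0$. So by Lemma~\ref{key}(a), $\chi=1$ almost surely on $\{b(v)<0\}$ for each rational $v\in(0,1)$. Hence $\chi=1$ on $\{\zeta<1\}$, and
\[
Y\le b(1)\one\{\zeta>1\}\quad\text{almost surely}.
\]
The right side has mean $\beta$ by optional stopping. The variables $I/\sqrt n\le K(1)^+$ are bounded in $L^2$, so $EY=\lim(n-a)/\sqrt n=\beta$ as well. The inequality is therefore an equality:
\begin{equation}\label{ident}
Y=b(1)\one\{\zeta>1\},\qquad \chi=\one\{\zeta<1\}\quad\text{almost surely}.
\end{equation}
This proves the claim about $I$. With Eq.~(\ref{p0}) it also gives
\begin{equation}\label{top}
\limsup P\{W>0\}\le P\{Y=0\}=2\Pb(\beta).
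\end{equation}

\noindent\textbf{Lower bound for the waiting time.}
Let $u<1$. Then $r(x\sqrt n)/a\to1-u>0$, and $x\to\infty$ because $r(x\sqrt n)\le x\sqrt n$. For fixed $v\in(0,1)$, Eq.~(\ref{ren}) shows that $\sigma_v$ is of order $t_v/\sqrt n$. By Eq.~(\ref{slow}),
\begin{equation}\label{sep}
\sigma_v/x\to\infty\quad(v<u),\qquad\sigma_v/x\to0\quad(v>u).
\end{equation}
Apply Lemma~\ref{key}(a) at finitely many points $v<u$, and then let these points become dense. This gives $\liminf P\{L\ge2x\}\ge P\{\zeta<u\}$.

\smallskip\noindent\textbf{Upper bound for the waiting time.}
Still with $u<1$, fix a rational $v\in(u,1)$ and $\delta>0$. Let $\Theta$ correspond to $t_v$, and put
\[
p=E_\Theta\one\{L(-\Theta)\ge x/4\},\qquad G=\{p>\delta\}.
\]
Then $G\in\mathcal G_{t_v}$. By stationarity, $P\{L\ge x/4\}=Ep\le P(G)+\delta$. On $G$ we have $E_\Theta L(-\Theta)\ge\delta x/4$. Lemma~\ref{key}(b) and Eq.~(\ref{sep}) thus give $P(G\cap\{I>0\})\to0$.

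Include $\one_G$ in the joint limit, and call its limit $\chi'$. By Eq.~(\ref{ident}), $\chi'\le\one\{\zeta<1\}$. The increments of $b$ after $v$ are independent of the pair $(\chi',b|_{[0,v]})$. On $\{\chi'=1,\ \zeta>v\}$, they keep $b$ positive up to time $1$ with positive conditional probability. This event must therefore be null, and $\limsup P(G)\le P\{\zeta\le v\}$. Letting $\delta\downarrow0$ and $v\downarrow u$ gives
\[
\limsup P\{L\ge x/4\}\le P\{\zeta\le u\}.
\]

Since $(\beta,u)\ne(0,0)$, both $P\{\zeta<u\}$ and $P\{\zeta\le u\}$ equal $2\Pb(\beta/\sqrt u)$. Eq.~(\ref{pL}) now proves the proposition for $u<1$. For $u=1$, the upper bound is Eq.~(\ref{top}). The lower bound follows by comparing $x$ with $t_v/\sqrt n$ and letting $v\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose the theorem fails. Then there is a sequence $(n,F,x)$ with $\eps\to0$ and $(n-a)^2+s_x\ge\eta n$ along which the error in Eq.~(\ref{tail}) stays away from zero. Along a subsequence, either $n$ is constant or $n\to\infty$.

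If $n$ is constant, we may assume $a\to a_*$ and $r(x)\to z$. By Eq.~(\ref{slow}), $s_x=a-r(x\sqrt n)\to a_*-z$. The restriction on $x$ excludes $(a_*,z)=(n,n)$. Proposition~\ref{pfixed} and Lemma~\ref{psi} show that the error tends to zero.

If $n\to\infty$, we may assume $(n-a)/\sqrt n\to\beta$ and $s_x/n\to u$, where $\beta^2+u\ge\eta$. Proposition~\ref{pmany} and Lemma~\ref{psi} show that the error tends to zero. Both cases give a contradiction.
\end{proof}

\section{Applications in Cloud Computing}\label{cloud}

\subsection{Number of Machines for Highly Variable Workloads}

We consider two quality-of-service targets. They are the probability constraints in the Minimal-Waiting-Time and Probabilistic-Waiting-Time classes of \cite{ZSS}.

\begin{corollary}\label{staff}
Fix the arrival process and $\alpha\in(0,1)$. Let $a\to\infty$ and $\eps\to0$.
\begin{enumerate}
\item[(a)] The least $n>a$ with $P\{W>0\}\le\alpha$ is
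$a+\bigl(\Phi^{-1}(1-\alpha/2)+o(1)\bigr)\sqrt a$.
\item[(b)] Let $s=E(S-x\sqrt a)^+$, and assume $\liminf s/a>0$. The least $n>a$ with $P\{W>x\}\le\alpha$ is
$a+\bigl(\Phi^{-1}(1-\alpha/2)+o(1)\bigr)\sqrt s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose $(n-a)/\sqrt s\to\theta\in[0,\infty)$. Then $n/a\to1$, and $s_x-s=o(a)$ by Eq.~(\ref{slow}). Proposition~\ref{pmany}, applied along subsequences, gives $P\{W>x\}\to2\Pb(\theta)$. This limit is continuous and strictly decreasing in $\theta$, which proves (b). Part (a) is the case $x=0$.
\end{proof}

Thus, to meet a delay target $x$, spare machines are needed only for the fluctuations of the work beyond duration $x\sqrt a$.

\subsection{Number of Machines When Only the Load Is Known}

Suppose that arrivals are Poisson and that only the mean of $F$ is known. Let $D_n^*(a)$ be the supremum of $P\{W>0\}$ over all service distributions with mean $a$. No condition on $\eps$ is imposed here.

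\begin{proposition}\label{worst}
For Poisson arrivals and $0<a<n$, the following hold.
\begin{enumerate}
\item[(a)] $D_n^*(a)\ge D_n(a)$, with equality if $a\le2$. In particular, the sharp bound for the M/G/2 queue is
\[
P\{W>0\}\le\begin{cases}a-1+e^{-a},&a\le1,\\ a-1+(2-a)/e,&1\le a<2.\end{cases}
\]
\item[(b)] If $n\to\infty$ and $(n-a)/\sqrt n\to\beta\in(0,\infty)$, then
\[
2\Pb(\beta)\le\liminf D_n^*(a)\le\limsup D_n^*(a)\le e\,\Pb(\beta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bounds follow from Theorem~\ref{main} and Lemma~\ref{psi}, since $\eps$ can be made arbitrarily small at any given mean.

\smallskip\noindent\textbf{Upper bound in (a).}
Let $X_0=n-a$. We have $\one\{i=0\}=1-i+(i-1)^+$ for integers $i\ge0$, and $EI=EX_a$. It therefore suffices to show that $E(I-1)^+\le E(X_a-1)^+$.

Construct $X_s$ as $n-a+s-\Pi(s)$, sent to zero when this becomes nonpositive, with additional killing only at levels below $1$. If $a\le1$ and $n-\Pi(a)\ge2$, the path does not fall below $1$ before time $a$. Hence
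\begin{equation}\label{one}
(X_a-1)^+=(n-1-\Pi(a))^+\qquad(a\le1).
\end{equation}
Since $I\le(n-N_0)^+$ and $N_0$ is Poisson with mean $a$, this settles the case $a\le1$.

Let $1<a\le2$. Choose $t$ with $r(t)=1$, and put $R=(J_t-1)^+$. The variable $n-J_t$ counts the jobs in service that arrived by $-t$. A job is counted for a total time $S$ if $W>t$, and for at least $(S-t)^+$ otherwise. Its service time is independent of its wait. Campbell's formula thus gives
\[
E(n-J_t)\ge a-1+P\{W>t\}.
\]
Poisson arrivals see time averages, so $P\{W>t\}=P\{J_t=0\}$. Therefore
\begin{equation}\label{ER}
ER=EJ_t-1+P\{J_t=0\}\le n-a=EX_{a-1}.
\end{equation}

Let $f(i)=E(i-\Pi(1))^+$. The count $N_0-N_t$ is Poisson with mean one and independent of $J_t$. By Eq.~(\ref{J}), $E(I-1)^+\le Ef(R)$. By the Markov property and Eq.~(\ref{one}), $E(X_a-1)^+=Ef(X_{a-1})$.

Write $f(i)=if(1)+\tilde f(i)$. By convexity, $\tilde f$ is nondecreasing on the nonnegative integers, and it vanishes at $0$ and $1$. We have $R\le(n-1-N_t)^+$, where $N_t$ is Poisson with mean $a-1$. Eq.~(\ref{one}), applied to $n-1$ and $a-1$, then gives $E\tilde f(R)\le E\tilde f(X_{a-1})$. Adding $f(1)$ times Eq.~(\ref{ER}) yields $Ef(R)\le Ef(X_{a-1})$, as required.

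\smallskip\noindent\textbf{Upper bound in (b).}
For every $F$ and every $y>0$,
\[
yP\{I=0\}\le E(y-I)^+=y-(n-a)+E(I-y)^+\le E(N_0-n+y)^+ ,
\]
where the last step uses $I\le(n-N_0)^+$. The law of $N_0$ does not depend on $F$. Taking $y=\theta\sqrt n$ gives
\[
\limsup D_n^*(a)\le\frac1\theta\int_{\beta-\theta}^\infty\Pb(v)\,dv .
\]
Choose $\theta=\Pb(\beta)/\phi(\beta)$. Log-concavity gives $\Pb(v)\le\Pb(\beta)e^{-(v-\beta)/\theta}$ for all $v$, so the right side is at most $e\,\Pb(\beta)$.
\end{proof}

\section{Numerical Analysis}\label{num}

Table~\ref{tab} compares the limit with the Erlang C formula. The first four columns use Eq.~(\ref{rec}); for example, $D_2(1)=e^{-1}$ and $D_3(2)=e^{-1}+e^{-2}$. By Proposition~\ref{worst}(a), these four values are exact worst cases for Poisson arrivals. The last three columns compare $2\Pb(\beta)$ with the Halfin--Whitt value $[1+\beta\Phi(\beta)/\phi(\beta)]^{-1}$. Their ratio tends to $2$ as $\beta\to\infty$. All entries are evaluations of formulas, not simulations.

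\begin{table}[h]
\centering
\begin{tabular}{l|cccc|ccc}
&\multicolumn{4}{c|}{$(n,a)$}&\multicolumn{3}{c}{$n\to\infty$}\\
&$(2,1)$&$(3,2)$&$(4,2)$&$(5,2)$&$\beta=1$&$\beta=2$&$\beta=3$\\\hline
Erlang C&0.333&0.444&0.174&0.060&0.223&0.0269&0.00148\\
High variability limit&0.368&0.503&0.209&0.074&0.317&0.0455&0.00270
\end{tabular}
\caption{Probability of waiting}\label{tab}
\end{table}

Consider the target $\alpha=0.005$ used in \cite{ZSS}. Erlang C calls for about $2.61\sqrt a$ spare machines, while highly variable workloads need about $2.81\sqrt a$. By Proposition~\ref{worst}(b), $2.91\sqrt a$ spare machines suffice for every service distribution when arrivals are Poisson and $a$ is large.

\section{Conclusion}\label{end}

When its load is spread over many time scales, the GI/GI/n queue is governed by a one-dimensional absorbed martingale. This gives an explicit limiting probability of waiting for every number of servers and every stable load. The limit is the same for all inter-arrival laws of finite variance, and it leads to simple staffing rules.

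Two questions remain. First, our error is additive and we give no rate for it. The results therefore do not cover targets that tend to zero at a prescribed rate, such as the Bounded-Waiting-Time class of \cite{ZSS}. Second, we conjecture that $D_n^*(a)=D_n(a)$ for all $a<n$. We have proved this only for $a\le2$.

\end{document}
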